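# Minimum Version Age of Information in Hierarchical Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that updates $n$ users through $h-1$ tiers of cluster heads, where $h\ge2$ is fixed. All links are Poisson, updates never travel up the hierarchy, and the source and each head have fixed rate budgets. The heads gossip on rings in $g$ tiers and are disconnected in the others. Buyukates, Bastopcu and Ulukus analyzed this architecture for equal clusters with one head each. We allow any number of heads, any wiring between consecutive levels, and any rates. For every gossip network among the users, we show that a convex program gives the minimum average version age up to a factor $1+\varepsilon$ and an additive constant. For disconnected users and for sufficiently large ring communities, we find the optimal leading constants. In particular, their $n^{1/(2h)}$ scaling is optimal, and its constant can be reduced by an explicit factor, tending to $e\sqrt\pi/2\approx2.41$ as $h$ grows, and by no more. For unequal fully connected communities and $g\ge1$, using one head per cluster loses a worst-case factor $\Theta((\log n)^{1/(h+g)})$. Finally, for ring hierarchies with dedicated heads, $O(n)$ links and sufficiently large user rings, we find the order of the optimal median age under adversarial head failures. The $n^{1/(2h)}$ scaling can survive $\Theta(n^{1-1/h})$ failures, but only $O(n^{1/(2h)})$ with one head per cluster.

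## I. Introduction

Age of information measures how stale a monitor's knowledge of a source is [1]. Version age measures this staleness by the number of source updates that the monitor has missed. Yates [2] studied version age in gossip networks, where nodes forward their stored versions to their neighbors at Poisson times.

Buyukates, Bastopcu and Ulukus [3] showed that cluster heads greatly reduce the version age of poorly connected networks. A flat ring has age of order $\sqrt n$. Ring clusters achieve $O(n^{1/3})$ under disconnected heads, $O(n^{1/4})$ under a ring of heads, and $O(n^{1/(2h)})$ in an $h$-level hierarchy. These are achievability results for symmetric designs in which each cluster has one head. Their paper closes by asking how to treat clusters of different types and how to allocate update rates among them.

Later work has studied clustering with grids [4], binary freshness [5], age-aware protocols [6], and rate-changing gossip [7]. Maranzatto and Michelen [8] identified the age with a first-passage time and found its order in flat networks of bounded degree. Kaswan and Ulukus [9] studied jamming in a flat ring. Without a restriction on the architecture, random regular graphs already have logarithmic age [10]. To our knowledge, however, the best age that a hierarchy of cluster heads can deliver has not been determined.

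In this work, we determine it for an arbitrary user network (Theorem 1). With one head per cluster, the delays of the levels add up, because every update must pass through that head. Our construction instead lets a community hear from many heads, each of which is unlikely to be fresh. We prove that the resulting stream of updates is nearly Poisson and that no hierarchy can outperform this stream. This answers the closing question of [3] asymptotically when communities may share heads.

We then measure what the one-head rule costs. For disconnected users and ring communities, the designs of [3] lose a constant factor, which we find exactly (Theorem 2). For unequal communities, the loss is unbounded (Theorem 3). In the number of tolerable head failures, it is polynomial (Theorem 4). Table I summarizes the results.

**Table I.** Results when all $h-1$ tiers consist of rings. The factor $\rho_h$ is given in (10).

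| | one head per cluster | best hierarchy |
|---|---|---|
| age with large ring communities | $\rho_hc_h\,n^{1/(2h)}$ for the design of [3] | $(1+o(1))\,c_h\,n^{1/(2h)}$ |
| age with the fully connected communities of Theorem 3 | $\Omega((\log n)^{2h/(2h-1)})$ | $O(\log n)$ |
| failures tolerated at median age $O(n^{1/(2h)})$, with $O(n)$ links | $O(n^{1/(2h)})$ | $\Theta(n^{1-1/h})$ |

Section II gives the model, and Section III proves the general characterization. Sections IV, V and VI treat ring communities, unequal communities and failures. Section VII evaluates the constants, and Section VIII concludes.

## II. System Model and the Age Metric

The source generates versions as a Poisson process of rate $\lambda_e$. A *link* is an ordered pair of nodes with a positive rate. At the times of an independent Poisson process of that rate, the sender transmits its version, and the receiver keeps the newer of the two. We write $\Delta_v$ for the limiting expected number of versions by which node $v$ lags the source. All ages are proportional to $\lambda_e$, so we set $\lambda_e=1$.

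The *user network* consists of $n$ users and arbitrary given links among them. Its connected components are the *communities*. In a ring community (uni- or bi-directional) or a fully connected community, each user divides a total rate $\lambda$ equally among the neighbors it updates, as in [3].

A *hierarchy* has the source at level $0$, tiers of heads at levels $1,\dots,h-1$, and the users at level $h$. It obeys the following rules.

- In $g$ prescribed tiers, the heads are partitioned into rings, and a head may gossip with its ring neighbors at any nonnegative rates. In the other tiers, heads do not gossip, and we regard each as a ring of size one.
- Every other link of the hierarchy is a *downlink*, which goes from one level to the next.
- The source has total rate at most $\lambda_s$. Each head has total rate at most $\lambda_c$, counting both gossip and downlinks.

The number of heads is finite but unrestricted. A hierarchy is *single-head* if each ring of heads and each community receives all of its downlinks from one node. All designs in [3] are single-head. We denote the average age of the users by $\bar\Delta$, and its infimum over all hierarchies by $\Delta^*$.

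Throughout, we use
$$a=h+g,\qquad \kappa=\frac{\lambda_s\lambda_c^{a-1}}{2^g},\qquad t_0=\frac{4g}{\lambda_c}.$$
The letters $c$ and $C$ denote positive constants that depend only on $h,g,\lambda_s,\lambda_c$ and, from Section IV on, $\lambda$. The constant $C_\varepsilon$ may also depend on $\varepsilon$. None of them depends on $n$ or on the topology of the user network.

We rely on three known facts.

**First-passage representation [8, Theorem 2 and Section 1.1].** Give each link an independent exponential passage time with that link's rate. Let $T_v$ be the least total time of a directed path from the source to $v$. Then $\Delta_v=\mathbb E T_v$. For $w$ and $v$ in the same level, $D_{wv}$ denotes the passage time from $w$ to $v$ inside that level. Here $D_{vv}=0$, and $D_{wv}=\infty$ if there is no path. We write $D$ for the collection of these times among the users.

**Harris inequality [11].** Increasing events of independent random variables satisfy $\mathbb P(\bigcap_iA_i)\ge\prod_i\mathbb P(A_i)$.

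**Janson inequality, in the form of [12].** Let $A_i$ be finitely many decreasing events of independent random variables. Put $m=\sum_i\mathbb P(A_i)$, and let $\Xi$ be the sum of $\mathbb P(A_i\cap A_j)$ over ordered dependent pairs with $i\ne j$. Then the probability that no $A_i$ occurs is at most $\exp(-m^2/(m+\Xi))$.

## III. Version Age with Arbitrary Communities

A *plan* $\nu$ assigns to each user $w$ a measure $\nu_w$ on $[0,\infty)$ such that
$$\sum_w\nu_w([0,s])\le\kappa\frac{s^g}{g!}\qquad\text{for all }s\ge0,\tag{1}$$
with $0^0=1$. Informally, $\nu_w(ds)$ is the flow sent to $w$ after spending time $s$ on the rings of heads. For each user $v$, define
$$\Lambda_v(t)=\sum_w\int\frac{(t-s-D_{wv})_+^h}{h!}\,\nu_w(ds),\qquad J_v(\nu)=\mathbb E\int_0^\infty e^{-\Lambda_v(t)}\,dt.$$
The expression $e^{-\Lambda_v(t)}$ has the form of the classical Kolmogorov–Johnson–Mehl–Avrami formula for growth from Poisson seeds. Since $\Lambda_v$ and (1) are linear in $\nu$,
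$$J^*=\inf_\nu\frac1n\sum_vJ_v(\nu)$$
is the value of a convex program.

**Theorem 1.** *The following hold for every user network and every $\varepsilon>0$.*

*(a) For every hierarchy, there is a plan with $\Delta_v\ge J_v(\nu)-t_0$ for all users $v$.*

*(b) For every plan, there is a hierarchy with $\Delta_v\le(1+\varepsilon)J_v(\nu)+C_\varepsilon$ for all users $v$.*

*(c) For every plan, there is a hierarchy with at most $C_\varepsilon n$ links and $\bar\Delta\le\frac{1+\varepsilon}{n}\sum_vJ_v(\nu)+C_\varepsilon$.*

*In particular, $J^*-t_0\le\Delta^*\le(1+\varepsilon)J^*+C_\varepsilon$.*

Thus $\Delta^*/J^*\to1$ along any sequence of user networks with $\Delta^*\to\infty$.

### A. Lower Bound for All Hierarchies

We first bound how quickly a ring can put its downlinks to use. Let $b_x$ be the total downlink rate of head $x$.

**Lemma 1.** *For every head $y$ and every $s\ge0$,*
$$\sum_xb_x\,\mathbb P(D_{yx}\le s)\le\frac{\lambda_c^2}{2}\Big(s+\frac4{\lambda_c}\Big).$$

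**Proof:** A shortest path from $y$ runs clockwise or counterclockwise. Let a token move clockwise from $y$ according to the passage times, stopping at the last head before $y$. While the token is at $x$, it leaves at a rate $\alpha_x$ with $\alpha_x+b_x\le\lambda_c$. The total downlink rate of the heads it has left therefore grows at mean rate $\alpha_xb_x\le\lambda_c^2/4$. At time $s$, this total has expectation at most $\lambda_c^2s/4$, and the head holding the token adds at most $\lambda_c$. Adding the two directions proves the lemma. ∎

**Lemma 2.** *For every hierarchy there is a plan such that, for every user network, user $v$ and $t\ge0$,*
$$\mathbb P(T_v>t\mid D)\ge e^{-\Lambda_v(t+t_0)}.\tag{2}$$

**Proof:** A *route* $\rho=(e_1,\dots,e_h)$ is a sequence of downlinks in which $e_i$ enters level $i$. Let $\lambda_\rho$ be the product of their rates, and let $w(\rho)$ be the user at which $e_h$ ends. The *ring time* $S_\rho\in[0,\infty]$ is the sum, over $i<h$, of the passage time inside tier $i$ from the end of $e_i$ to the start of $e_{i+1}$.

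Condition on all passage times inside the levels. Then $T_v\le t$ exactly when the downlink times of some route sum to at most $t-S_\rho-D_{w(\rho)v}$. Their joint density is at most $\lambda_\rho$, so a route succeeds with probability at most
$$p_\rho=\lambda_\rho\,(t-S_\rho-D_{w(\rho)v})_+^h/h!.$$
Replace each downlink by $M$ parallel copies, each with $1/M$ of its rate. This preserves the law of $T_v$. For large $M$, the Harris inequality shows that all routes fail with probability at least $\prod_\rho(1-p_\rho/M^h)^{M^h}$, which tends to $\exp(-\sum_\rho p_\rho)$. Averaging over the ring times with Jensen's inequality gives
$$\mathbb P(T_v>t\mid D)\ge\exp\Big(-\sum_w\int\frac{(t-s-D_{wv})_+^h}{h!}\,\tilde\nu_w(ds)\Big),\tag{3}$$
where $\tilde\nu_w=\sum_{\rho:\,w(\rho)=w}\lambda_\rho\,\mathbb P(S_\rho\in\cdot\,)$.

It remains to bound the mass of $\tilde\nu$. For each partial route $(e_1,\dots,e_i)$, multiply the product of its rates by the probability that its ring time is at most $s$. Let $W_i(s)$ be the sum of these terms. Then $W_1\le\lambda_s$, and $W_{i+1}\le\lambda_cW_i$ if tier $i$ is disconnected. If tier $i$ has rings, Lemma 1 and the independence of the tiers give
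$$W_{i+1}(s)\le\frac{\lambda_c^2}{2}\int_{[0,s]}\Big(s-u+\frac4{\lambda_c}\Big)\,dW_i(u)\le\frac{\lambda_c^2}{2}\int_0^{s+4/\lambda_c}W_i(u)\,du.$$
By induction, $\sum_w\tilde\nu_w([0,s])=W_h(s)\le\kappa(s+t_0)^g/g!$. Shifting each $\tilde\nu_w$ to the right by $t_0$ therefore gives a plan, and (3) becomes (2). ∎

Theorem 1(a) follows by integrating (2) over $t$ and taking expectations.

### B. A Matching Hierarchy

In this subsection, we rescale time so that $\lambda_c=2$. Then $\kappa=\lambda_s2^{h-1}$. We also take $\varepsilon\le1/2$.

The heads form a *forest* with integer parameters $r$ and $M$, built from *units*.

- In a disconnected tier, a unit is one head with downlink rate $2$. This head is the unit's entry.
- In a ring tier, a unit is a ring of $2r+1$ heads, made of an entry and two arms. The entry sends at rate $1$ into each arm. An arm has heads at depths $1,\dots,r$. Each has downlink rate $1$ and gossips at rate $1$ to the next head of its arm, if there is one.
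- The source and each head above the last tier divide their downlink rate, if any, equally among the entries of $M$ private units in the next tier.

A last-tier head with positive downlink rate is a *feeder*. Its *type* $j\in\{1,\dots,r\}^g$ lists the depths used on its path from the source, and $|j|$ is their sum. Given sub-probability vectors $\mu_j$ on the users, a feeder $x$ of type $j$ updates user $w$ at rate $b_x\mu_j(w)$. Each tier contributes downlink rate $2$ for a given type. Hence the routes that reach $w$ through feeders of type $j$ have $\sum\lambda_\rho=\kappa\mu_j(w)$.

We obtain the $\mu_j$ from a plan as follows. List all $j\in\{1,2,\dots\}^g$ in order of increasing $|j|$. Cut the mass of the plan, in order of increasing $s$, into pieces of mass $\kappa$, the last possibly smaller. Assign the $k$th piece to the $k$th vector $j$, and let $\kappa\mu_j(w)$ be the mass that this piece gives to $w$.

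For almost every point $s$ of the $k$th piece, (1) gives $k-1<s^g/g!$. At least $s^g/g!$ vectors satisfy $|j|\le s+g$, since the unit cubes below them cover the simplex $\{z\ge0:\sum z_i\le s\}$. So the $k$th vector has $|j|\le s+g$. It follows that
$$\Lambda_v^\circ(t):=\kappa\sum_{j,w}\mu_j(w)\frac{(t-|j|-D_{wv})_+^h}{h!}\ \ge\ \Lambda_v(t-g).\tag{4}$$

In the *sparse forest*, each feeder $x$ instead has $M$ downlinks of rate $b_x/M$. Their targets are drawn independently from $\mu_j$, and a link is omitted with the leftover probability.

**Lemma 3.** *Let $\tau\ge1$, $r=\lceil\tau\rceil$ and $M=\lceil2\max\{\lambda_s,2\}\tau/\varepsilon\rceil$. In the forest, every user satisfies*
$$\mathbb E\min\{T_v,\tau\}\le(1+C\varepsilon)J_v(\nu)+C_\varepsilon.$$
*The same bound holds in the sparse forest when the expectation includes the choice of targets. The sparse forest has at most $C_\varepsilon\tau^a$ links and $C_\varepsilon\tau^{a-1}$ heads, and each head has age at most $C_\varepsilon\tau$.*

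**Proof:** The last sentence is immediate from the construction. For the age bound, condition on $D$ and fix $t\le\tau$, with $t$ larger than a suitable constant depending on $\varepsilon$. For the analysis, split each last downlink into $M$ parallel copies. Every downlink then has rate at most $\varepsilon/(2\tau)$.

Consider the routes $\rho$ through the forest whose type $j$ and final user $w$ satisfy $|j|+D_{wv}<t$. Since $r\ge t$, all types that contribute to (4) are present. Put
$$u_\rho=(1+\varepsilon)t-|j|-D_{wv}\in(\varepsilon t,2\tau],\qquad \pi_\rho=\lambda_\rho u_\rho^h/h!,\qquad \Pi=\sum_\rho\pi_\rho.$$
Then $\Pi\ge\Lambda_v^\circ(t)$, and we may assume $\Pi>0$. Let $A_\rho$ be the event that $S_\rho\le|j|+\varepsilon t$ and the downlink times of $\rho$ sum to at most $u_\rho$. This event is decreasing and implies $T_v\le(1+2\varepsilon)t$.

The ring time $S_\rho$ has mean and variance $|j|\le t$. By Chebyshev's inequality, the first condition has probability at least $1-1/(\varepsilon^2t)\ge1-\varepsilon$. The second is independent of it and has probability at least $e^{-\varepsilon}\pi_\rho$. Hence
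$$m:=\sum_\rho\mathbb P(A_\rho)\ge(1-\varepsilon)^2\,\Pi.$$

Next, we bound the dependence. Routes with different first downlinks give independent events. Otherwise, two distinct routes $\rho,\rho'$ share exactly their first $i$ downlinks, for some $1\le i<h$. Each shared downlink has rate at least $\beta/M$, where $\beta=\min\{\lambda_s,1\}$. The other downlinks of $\rho'$ are independent of $A_\rho$, so
$$\mathbb P(A_\rho\cap A_{\rho'})\le\mathbb P(A_\rho)\prod_{k>i}\big(\lambda_{e'_k}u_{\rho'}\big)\le\mathbb P(A_\rho)\,h!\,\pi_{\rho'}\Big(\frac{M}{\beta\varepsilon t}\Big)^i.$$
The $M$ units below any sender are interchangeable. The routes with a given initial segment of $i$ downlinks therefore carry at most a fraction $M^{-i}$ of $\Pi$. Summing over $\rho'$, $i$ and $\rho$ gives
$$\Xi\le h!\,m\,\Pi\sum_{i\ge1}(\beta\varepsilon t)^{-i}\le C_\varepsilon m^2/t.$$

The exponent in the Janson inequality is thus at least $m/(1+C_\varepsilon m/t)$. This is at least $(1-\varepsilon)m$ when $C_\varepsilon m/t\le\varepsilon$, and at least $\varepsilon t/(2C_\varepsilon)$ otherwise. Enlarging the constant to cover small $t$, we obtain, for all $t\le\tau$,
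$$\mathbb P\big(T_v>(1+2\varepsilon)t\mid D\big)\le e^{-(1-\varepsilon)^3\Lambda_v^\circ(t)}+C_\varepsilon e^{-t/C_\varepsilon}.\tag{5}$$
The function $\Lambda_v^\circ$ is convex and vanishes at $0$, so $\gamma\Lambda_v^\circ(t)\ge\Lambda_v^\circ(\gamma t)$ for $0\le\gamma\le1$. Integrating (5) and using (4) proves the bound for the forest.

For the sparse forest, condition on $D$ and on the arrival times $T_x$ at the feeders. For $t\le\tau$, put $z_w=(t-T_x-D_{wv})_+$. The feeders act independently, and feeder $x$ of type $j$ fails to reach $v$ by time $t$ with probability
$$\Big(1-\sum_w\mu_j(w)\big(1-e^{-b_xz_w/M}\big)\Big)^M\le\exp\Big(-(1-\varepsilon)\,b_x\sum_w\mu_j(w)z_w\Big).$$
The right side is its failure probability in the forest with vectors $(1-\varepsilon)\mu_j$. Hence (5) holds with $(1-\varepsilon)^4$ in place of $(1-\varepsilon)^3$, and we conclude as before. ∎

To control times beyond $\tau$, we add a *plain tree* of size $k$. This is the forest with $r=M=k$ in which each feeder serves up to $k$ prescribed users at equal rates. It can serve any $k^a$ users, using $O(k^a)$ links and $O(k^{a-1})$ heads. With source rate $\varepsilon\lambda_s$, its heads and the users it serves have age at most $C_\varepsilon k$.

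**Proof of Theorem 1(b) and (c):** Give source rate $\varepsilon\lambda_s$ to a plain tree of size $\lceil n^{1/a}\rceil$ that serves every user. All users then have age at most $B=C_\varepsilon n^{1/a}$. Give the remaining source rate to the forest for the plan $(1-\varepsilon)\nu$, with $\tau=B/\varepsilon$. By convexity of $\Lambda_v$, this scaling increases $J_v$ by a factor of at most $1/(1-\varepsilon)$.

If $v$ has not been reached by time $\tau$, memorylessness bounds its expected remaining time by $B$. Hence, for every fixed wiring,
$$\Delta_v\le\mathbb E\min\{T_v,\tau\}+B\,\mathbb P(T_v>\tau)\le(1+\varepsilon)\,\mathbb E\min\{T_v,\tau\}.\tag{6}$$
Lemma 3 gives (b) after $\varepsilon$ is divided by a constant. For (c), use the sparse forest, which has at most $C_\varepsilon n$ links. Some choice of its targets makes $\bar\Delta$ no larger than its expectation. ∎

## IV. Version Age with Disconnected Users and Ring Communities

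For these user networks, the convex program can be solved asymptotically in closed form. Define
$$\Phi(d,K)=\int_0^\infty e^{-Kt^d/(n\,d!)}\,dt=\Gamma\Big(1+\frac1d\Big)\Big(\frac{d!\,n}{K}\Big)^{1/d}.$$

**Theorem 2.** *(a) If the users are disconnected, then $\Phi(a,\kappa)-t_0\le\Delta^*\le(1+o(1))\,\Phi(a,\kappa)$.*

*(b) If the communities are rings of any sizes, then $\Delta^*\ge\Phi(a+1,\kappa\lambda)-t_0-1/\lambda$. If the smallest ring has $\omega(n^{1/(a+1)})$ users, then a hierarchy with $o(n)$ links attains $(1+o(1))\,\Phi(a+1,\kappa\lambda)$.*

**Proof:** For disconnected users, (1) gives
$$\sum_v\Lambda_v(t)\le\kappa t^a/a!.\tag{7}$$
Jensen's inequality yields $J^*\ge\Phi(a,\kappa)$. The *uniform plan* $\nu_w([0,s])=\kappa s^g/(n\,g!)$ attains equality, so (a) follows from Theorem 1.

In a ring of $k$ users, the number of users reached from a given user by time $u$ is distributed as $\min\{k,1+P(u)\}$, where $P$ is a Poisson process of rate $\lambda$. Its mean is at most $1+\lambda u$. Together with (1), this gives
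$$\sum_v\mathbb E\Lambda_v(t)\le\kappa\Big(\frac{t^a}{a!}+\frac{\lambda t^{a+1}}{(a+1)!}\Big)\le\kappa\lambda\frac{(t+1/\lambda)^{a+1}}{(a+1)!}.\tag{8}$$
Jensen's inequality and Theorem 1(a) give the lower bound in (b).

For the upper bound, take the uniform plan and put $\theta=n^{1/(a+1)}$. The process $N_v(u)=|\{w:D_{wv}\le u\}|$ also has the law of $\min\{k,1+P(u)\}$, and
$$\Lambda_v(t)=\frac\kappa n\int_0^tN_v(u)\frac{(t-u)^{a-1}}{(a-1)!}\,du.$$
Since $k/\theta\to\infty$, the law of large numbers gives $\Lambda_v(\theta x)\to\kappa\lambda x^{a+1}/(a+1)!$ in probability. For $x\ge1$, convexity gives $\Lambda_v(\theta x)\ge x\Lambda_v(\theta)\ge cxN_v(\theta/2)/\theta$. Using $e^{-y}\le y^{-2}$ and $\mathbb E(1+P(u))^{-2}\le2/(\lambda u)^2$, we get $\mathbb Ee^{-\Lambda_v(\theta x)}\le C/x^2$. Dominated convergence shows that $J_v=(1+o(1))\,\Phi(a+1,\kappa\lambda)$, uniformly in $v$.

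Finally, in the proof of Theorem 1(c), let the plain tree serve only every $\lceil\theta\rceil$th user of each ring. There are $O(\theta^a)$ such users, so (6) holds with $B=C_\varepsilon\theta$. The hierarchy then has at most $C_\varepsilon\theta^a=C_\varepsilon n/\theta$ links. Letting $\varepsilon\to0$ slowly completes the proof. ∎

Every polynomial exponent obtained by clustering in [3] is therefore optimal for its architecture. For $g=h-1$ and $\lambda_c=\lambda$, the optimum in (b) is $(1+o(1))\,c_hn^{1/(2h)}$, where
$$c_h=\Gamma\Big(1+\frac1{2h}\Big)\Big(\frac{2^{h-1}(2h)!}{\lambda_s\lambda^{2h-1}}\Big)^{1/(2h)}.\tag{9}$$
It is attained with the same user rings as in [3], and with $2n+o(n)$ connections in total instead of $3n+o(n)$. For fixed $\varepsilon$, there are $O(n^{1-1/h})$ heads, each of age $O(n^{1/(2h)})$. They can thus be ordinary nodes that count toward the average, as in [3, Section V].

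## V. Version Age with Unequal Communities

When communities differ in size, the large ones should be served first. The depth of a head in its ring acts as a clock: shallow heads can serve large communities, and deep heads can serve small ones. Single-head hierarchies cannot fully exploit this, because they obey the following Kraft-type inequality. Let $\delta_i$ be the smallest age in community $i$.

**Lemma 4.** *Every single-head hierarchy satisfies $\sum_i\delta_i^{-a}\le C$.*

**Proof:** Rescale time so that $\lambda_c=2$. Fix a sender whose downlinks enter a ring tier, and view their rates as a measure $\mu$ on that tier. Let $A_x$ be the expected passage time from the sender to a head $x$ in one of its rings. Note that $A_x\ge c$. We claim that $\sum_xA_x^{-2}\le C$.

Discard the heads with $A_x=\infty$. Let $I_x$ be the set of heads within ring distance $32A_x$ of $x$. By Markov's inequality, $x$ is reached within time $2A_x$ with probability at least $1/2$. This requires either a downlink into $I_x$ with passage time at most $2A_x$, or a crossing of more than $32A_x$ ring links ending at $x$ within that time. The first event has probability at most $2A_x\mu(I_x)$. Ring links have rate at most $2$, so the second has probability at most $2\cdot4A_x/(32A_x)=1/4$. Hence $\mu(I_x)\ge1/(8A_x)$.

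Scan the heads in order of increasing $A_x$, and select $x$ if $I_x$ is disjoint from the sets already selected. Each $x$ then has a selected $y$ with $A_y\le A_x$ within ring distance $64A_x$. Summing over selected $y$,
$$\sum_xA_x^{-2}\le\sum_y\sum_{d\in\mathbb Z}\max\{A_y,|d|/64\}^{-2}\le C\sum_yA_y^{-1}\le8C\sum_y\mu(I_y).$$
The last sum is at most the sender's rate, which proves the claim.

If the sender instead feeds disconnected heads or communities, let $A_x$ be the reciprocal of its total rate into $x$. Then $\sum_xA_x^{-1}\le C$.

In either case, every path to $x$ passes through its sender $z$. Hence the age at $x$ is at least $\Delta_z+A_x$, and
$$(\Delta_z+A_x)^{-(p+q)}\le\Delta_z^{-p}A_x^{-q}.$$
Apply this level by level, with $q=2$ for ring tiers and $q=1$ for the other tiers and for the communities. The exponents add up to $2g+(h-g)=a$. ∎

**Theorem 3.** *Let $g\ge1$. Over all partitions of $n$ users into fully connected communities, the largest ratio of the best single-head average age to $\Delta^*$ is $\Theta((\log n)^{1/a})$. For some partition, a hierarchy with $O(n)$ links has $\bar\Delta=O(\log n)$, while every single-head hierarchy has $\bar\Delta=\Omega((\log n)^{1+1/a})$.*

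**Proof:** Let $p_1\ge\dots\ge p_m$ be the fractions of users in the communities. In a community of size $k$, spreading from one user to all takes expected time $\sum_{i<k}\frac{k-1}{\lambda i(k-i)}=O(\log n)$. We first show that
$$\Delta^*=\Theta(U+\log n),\qquad\text{where }U=\sum_ip_i\,i^{1/a}.$$

For the upper bound, pick a user $w_i$ in community $i$. Let $\nu_{w_i}$ be an atom of mass $c\,i^{-h/a}$ at $s=i^{1/a}$. Since
$$\sum_{i\le s^a}i^{-h/a}\le(a/g)\,s^g,$$
this is a plan for small $c$. A user $v$ in community $i$ has $J_v\le Ci^{1/a}+\mathbb ED_{w_iv}$. Theorem 1(c) gives the upper bound with $O(n)$ links.

For the lower bound, apply (2) and (7) with the user links deleted. The expected number of communities entered by time $t$ is at most $\kappa(t+t_0)^a/a!$. A community with $\delta_i\le t$ is entered by time $2t$ with probability at least $1/2$, and all ages are at least $1/\lambda_s$. So the $i$th smallest of the $\delta$'s is at least $ci^{1/a}$, and rearrangement gives $\bar\Delta\ge cU$. Also, every node has bounded total rate, so at most $e^{Ct}$ nodes are reached by time $t$ in expectation. Hence $\bar\Delta\ge c\log n$.

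Next, we build a single-head hierarchy. Divide the indices into $L=O(\log n)$ blocks $[2^b,2^{b+1})$. Give block $b$ source rate $\lambda_s/L$ and a plain tree of size $k=\lceil(2^bL)^{1/a}\rceil$, keeping only $\lceil k/L\rceil$ of its top units. This tree can serve $k^a/L\ge2^b$ users at age $O(k+L)$. Let it serve one user in each community of the block. The average age is $O(L^{1/a}U+\log n)$, which proves the upper bound on the ratio.

Finally, take communities of sizes $\lfloor cn\,i^{-1-1/a}\rfloor$ for as long as these are positive, and add the remaining users to the first. Then $p_i=\Theta(i^{-1-1/a})$ and $\log m=\Theta(\log n)$, so $U=O(\log n)$. For a single-head hierarchy, Hölder's inequality and Lemma 4 give
$$c\log n\le\sum_ip_i^{\frac a{a+1}}\le\Big(\sum_ip_i\delta_i\Big)^{\frac a{a+1}}\Big(\sum_i\delta_i^{-a}\Big)^{\frac1{a+1}}\le C\,\bar\Delta^{\frac a{a+1}}.\qquad∎$$

The last step is the Hölder argument of Campbell's coding theorem [13], and $U$ is a guessing moment. The logarithmic gap between the two is the one in Arıkan's inequality [14]. Theorem 3 shows that the two kinds of hierarchy realize this gap. For a single tier of ring-connected heads, the separation is $\log n$ against $(\log n)^{4/3}$.

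## VI. Version Age Under Cluster Head Failures

Now let $g=h-1$. An adversary who knows the hierarchy removes up to $f$ heads, and the remaining rates are unchanged. A few users may be cut off entirely. In the spirit of almost-everywhere fault tolerance [15], we therefore use the *median age*: the least $t$ such that at least $n/2$ users have $\Delta_v\le t$. The heads in this section are dedicated and need not be fresh themselves. Define
$$\Psi=n^{1/(2h)}+\sqrt n\,(f/n)^{(h-1)/2}.$$

**Theorem 4.** *Fix $K\ge128h$, let $1\le f\le n/16$, and let the communities be rings of at least $\Psi$ users each. Among hierarchies with at most $Kn$ links, the smallest worst-case median age after $f$ failures is $\Theta(\Psi)$, with constants that may depend on $K$. In every single-head hierarchy, $f$ failures can raise the age of every user to at least $f/(2\lambda_s)$.*

**Proof:** The adversary uses the following procedure. Give the heads of a tier nonnegative loads with total at most $Z$. Walk around each ring while adding up the loads. Whenever the sum exceeds $Z/q$, remove the current head and reset the sum. At most $q$ heads are removed, and each surviving arc or intact ring has load at most $2Z/q$.

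In a single-head hierarchy, apply this to tier $1$, with the source rates as loads and $q=f$. All paths to a given user pass through one tier-1 head. That head is either removed or lies in an arc that receives source rate at most $2\lambda_s/f$. This proves the last claim.

*Lower bound.* If the median age is $t/2$, Markov's inequality gives $\sum_v\mathbb P(T_v\le t)\ge n/4$. By (2) and (8), this forces $t=\Omega(n^{1/(2h)})$.

For the second term of $\Psi$, apply the procedure to each tier with $q=f/h$. The load of a head is its source rate in tier $1$, and its number of incoming downlinks in the other tiers. A surviving last-tier head $x$ is then reachable from at most $(2hKn/f)^{h-2}$ arcs of tier $1$. Each of these receives source rate at most $2h\lambda_s/f$. Thus $\mathbb P(T_x\le t)=O(t\,n^{h-2}/f^{h-1})$.

At most $Kn$ downlinks enter the users. From each of them, user gossip reaches at most $1+\lambda t$ users by time $t$ in expectation, independently of $T_x$. Hence
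$$n/4\le Kn\,(1+\lambda t)\cdot O\big(t\,n^{h-2}/f^{h-1}\big),$$
which gives $t=\Omega\big(\sqrt n\,(f/n)^{(h-1)/2}\big)$.

*Upper bound.* Put $L=\lfloor\Psi\rfloor$. We may assume $f\ge n^{1-1/h}$, since raising $f$ to this value changes $\Psi$ only by a constant factor. Set $Q=16f$, $r=\lceil\sqrt{n/f}\rceil$ and $R=r^2$. Then $r=O(\Psi)$ and $LR^{h-2}=\Theta(f/\Psi)$. In particular, $LR^{h-2}\le Q$ for large $n$.

We use a butterfly-type wiring. Each tier has $Q$ rings of $r$ heads, indexed modulo $Q$. Each ring is operated as a directed path with gossip rate $\lambda_c/2$. Every head has $r$ downlinks of rate $\lambda_c/(2r)$, so a ring has $R$ downlinks, numbered $0,\dots,R-1$.

- The source updates the first heads of the tier-1 rings at equal rates.
- For $i\le h-2$, downlink $p$ of ring $x$ in tier $i$ enters the first head of ring $x+pLR^{i-1}$ in tier $i+1$.
- The users are numbered consecutively, ring by ring. User $w$ receives one downlink from last-tier ring $w\bmod Q$, and unused downlinks are omitted.

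This uses at most $128hn$ links.

Associate $LR^{h-2}$ routes with each user $v$. To specify one, choose $w$ among $v$ and its $L-1$ ring predecessors, and choose downlink numbers $p_1,\dots,p_{h-2}$. This route starts in tier-1 ring
$$w-L\sum_ip_iR^{i-1}\pmod Q.$$
The choices of $w$ form at most two runs of consecutive integers. Within a run, the starting rings are distinct because $LR^{h-2}\le Q$. So each tier-1 ring starts at most two of the routes of $v$.

Choose $v$ and one of its routes uniformly at random. Then $w$ is a uniform user, and the route visits any given ring of heads with probability at most $\lceil n/Q\rceil/n\le2/Q$. It therefore meets a damaged ring with probability at most $2f/Q=1/8$. By Markov's inequality, at least $3n/4$ users keep at least half of their routes intact.

Each such user has intact routes from at least $LR^{h-2}/4$ tier-1 rings. The source reaches one of these in expected time at most $4Q/(\lambda_sLR^{h-2})=O(\Psi)$. The rest of a corresponding route is independent of the source links, and it takes expected time $O(r+L)=O(\Psi)$ to reach $v$. ∎

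A median age of $O(n^{1/(2h)})$ can thus be maintained with $O(n)$ links exactly when $f=O(n^{1-1/h})$. Adding levels raises this threshold, while it lowers the single-head limit $O(n^{1/(2h)})$.

## VII. Numerical Results

We compare Theorem 2 with the age expressions of [3], after minimizing those expressions over cluster sizes and rate splits. For $h$ levels of rings, the arithmetic–geometric mean inequality gives the minimum
$$h\sqrt{\frac\pi2}\,\Big(\frac{4^{h-1}n}{\lambda_s\lambda^{2h-1}}\Big)^{1/(2h)}.$$
By (9), the largest possible asymptotic improvement is
$$\rho_h=\frac{h\sqrt{\pi/2}\;2^{(h-1)/(2h)}}{\Gamma\big(1+\frac1{2h}\big)\,\big((2h)!\big)^{1/(2h)}}.\tag{10}$$
We have $\rho_2\approx1.49$ and $\rho_3\approx1.71$. By Stirling's formula, $\rho_h\to e\sqrt\pi/2$. Table II evaluates the formulas for the polynomial cases of [3].

**Table II.** Leading constants for $\lambda_e=\lambda_s=\lambda_c=\lambda=1$.

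| heads | users | order | design of [3], tuned | optimum |
|---|---|---|---|---|
| one disconnected tier | disconnected | $n^{1/2}$ | 2.000 | 1.253 |
| one disconnected tier | rings | $n^{1/3}$ | 2.197 | 1.623 |
| one ring tier | disconnected | $n^{1/3}$ | 3.487 | 2.044 |
| one ring tier | rings | $n^{1/4}$ | 3.545 | 2.386 |
| two ring tiers | rings | $n^{1/6}$ | 5.969 | 3.499 |

## VIII. Discussion & Conclusion

We characterized the version ages that a fixed number of disconnected or ring-connected tiers can deliver to any user network. Up to a factor $1+\varepsilon$ and an additive constant, the hierarchy enters only through $h$, $g$ and the constraint (1). The polynomial exponents of [3] cannot be improved within this architecture. Sharing heads among communities nevertheless gives optimal leading constants, an unbounded gain for unequal communities, and a polynomial gain in fault tolerance.

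Our lower bounds assume that updates never move up the hierarchy, and they treat the users' own gossip rates as given. We have not determined the best constant when the users of a ring may also choose unequal rates in the two directions, or when $h$ grows with $n$. Theorem 4 also leaves open the average age under failures.
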